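# A note on the restoration tolerance in Benders Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The feasibility restoration of Grothey, Leyffer and McKinnon relaxes troublesome Benders subproblems by at least a fixed tolerance. This note determines how fast that tolerance may be sent to zero. Let $\epsilon_k\downarrow0$ be prescribed, and consider smooth convex programs on compact polyhedra with a Slater point and $n$ linking variables. It is shown that the method attains the optimal value in the limit, on every such program and for every choice of master solutions, if and only if $\sum_k\epsilon_k^{(n-1)/2}=\infty$. When the series converges, the iterates can converge to a non-optimal point. For $\epsilon_k=O(4^{-k})$ this happens in an explicit three-variable problem in which every master solution is unique.

**Keywords:** Nonlinear Programming, Benders Decomposition, Feasibility Restoration, Unbounded Multipliers.

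## 1 Introduction

This note concerns Benders Decomposition (Geoffrion [4]) for convex programs whose subproblems may be infeasible. Grothey, Leyffer and McKinnon [5] showed that feasibility cuts alone can lead the method to a non-optimal point. Their remedy draws an optimality cut from a subproblem whose constraints are relaxed by at least a fixed tolerance.

An exact method calls for a vanishing tolerance. However, the multipliers may grow like its reciprocal, and the error bound of [5] then need not tend to zero [5, Remarks 3.1 and 3.3]. We ask whether the tolerance can be driven to zero during a run, and how quickly.

The problem to be solved is

$$
(P)\quad \underset{x,y}{\text{minimize}}\ f(x,y)\quad\text{subject to}\quad c(x,y)\le0,\quad (x,y)\in X\times Y,
$$

with linking variables $y\in\mathbb R^n$ and optimal value $f^*$. Let $e=(1,\dots,1)^T$. The assumptions are those of [5].

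**A1** $f$ and $c$ are convex and $C^2$ on an open convex set containing $X\times Y$.

**A2** $X$ and $Y$ are compact polyhedra.

**A3** $c(x^\circ,y^\circ)\le-\sigma e$ for some $(x^\circ,y^\circ)\in X\times Y$ and $\sigma>0$.

For fixed $y$ and a vector $u\ge0$, the relaxed subproblem and the feasibility problem are

$$
R(y,u):\ \ \min_{x\in X}\{f(x,y):c(x,y)\le u\},\qquad\quad F(y):\ \ v_0(y)=\min_{x\in X}\|c^+(x,y)\|_*.
$$

Here $c^+=\max(0,c)$, and $\|\cdot\|_*$ is either the $l_1$ or the $l_\infty$ norm. Unmarked norms are Euclidean, and maxima of vectors are componentwise.

Fix $m_1>1$ and positive tolerances $\epsilon_0\ge\epsilon_1\ge\cdots$. In [5] a feasible subproblem is accepted if it has "bounded multipliers". We make this precise with any thresholds $B_k\ge0$ such that $\sup_kB_k\epsilon_k<\infty$. A constant threshold is one example.

**Benders Decomposition with Variable Restoration Tolerance**

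> Choose $y_0\in Y$. **FOR** $k=0,1,2,\dots$
>
> 1. **IF** $R(y_k,0)$ is feasible and returns multipliers of $l_1$ norm at most $B_k$, **THEN** set $u_k=0$. **ELSE** let $\hat x_k$ solve $F(y_k)$ and set $u_k=m_1\max(\epsilon_ke,\ c(\hat x_k,y_k))$.
> 2. Let $x_k,\lambda_k$ be the solution and multipliers returned for $R(y_k,u_k)$. Put $f_k=f(x_k,y_k)$ and $w_k=\nabla_y(f+\lambda_k^Tc)(x_k,y_k)$. Add the optimality cut
> $$\eta\ge\ell_k(y):=f_k+\lambda_k^Tu_k+w_k^T(y-y_k).$$
> 3. Put $\nu_k=v_0(y_k)$. **IF** $\nu_k>0$, **THEN** take $g_k\in\partial v_0(y_k)$ and add the feasibility cut $0\ge\nu_k+g_k^T(y-y_k)$. **ELSE** put $g_k=0$.
> 4. Minimize $\eta$ subject to $y\in Y$ and all cuts. Let $(y_{k+1},L_k)$ be any solution of this master problem.

For constant $\epsilon_k$ this is the method of [5], with an $l_1$ or $l_\infty$ feasibility problem and without a stopping test.

When $u_k\ne0$, the point $\hat x_k$ is strictly feasible in $R(y_k,u_k)$, so multipliers exist. Convexity and the Kuhn–Tucker conditions give, as in [5, Lemma 3.4],

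$$
\ell_k(y)\le f(x,y)+\lambda_k^Tc(x,y)\qquad\forall (x,y)\in X\times Y. \tag{1}
$$

Hence all cuts are valid, and $L_k$ increases to a limit $L\le f^*$. Call a run *successful* if $L=f^*$ and a subsequence of $(x_k,y_k)$ converges to a solution of $(P)$.

**Theorem 1.1** *Fix $n\ge1$, $m_1>1$ and a positive nonincreasing sequence $\epsilon_k\to0$. Every run, on every problem with $n$ linking variables satisfying **A1**–**A3**, is successful if and only if*

$$
\sum_k\epsilon_k^{(n-1)/2}=\infty. \tag{2}
$$

The criterion does not involve $m_1$, the number of constraints or the dimension of $x$. With one linking variable every schedule works. The schedule $\epsilon_k=(k+1)^{-\beta}$, $\beta>0$, is safe exactly when $\beta(n-1)\le2$. In particular, $1/(k+1)$ is safe with three linking variables and unsafe with four.

Earlier convergence results for Benders Decomposition include those of Geoffrion [4], Flippo and Rinnooy Kan [3], and Hogan [6], who used the theory of Eaves and Zangwill [2]. The restrictions in [3, 4] are discussed in [5], which is the closest work to this note. We know of no earlier criterion for a vanishing restoration tolerance.

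The usual analysis of cutting plane methods, due to Kelley [7] and made quantitative for instance in Lan [8], surrounds the iterates with disjoint balls. Here it yields only the sufficient condition $\sum\epsilon_k^n=\infty$. The exponent $(n-1)/2$ is familiar from Dudley's approximation of convex bodies [1], and our proof borrows his packing idea, in the coordinates of Minty [9]. Such a packing counts cuts of one size. To obtain (2), cuts of all sizes have to be counted together.

Section 2 gives two examples of failure and proves that (2) is necessary. Section 3 proves that it is sufficient.

## 2 Convergence to non-optimal points

The first example involves no ties. Put

$$
A=9m_1-8>1,\qquad \theta=\frac{A+1}{2A^2}<\frac1A .
$$

Choose $\underline x\in(\theta,1/A)$ and $K\ge3/(\underline x-\theta)$. For $m_1=2$ one may take $\underline x=0.085$ and $K=100$. With linking variables $y=(z,h)$, consider

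$$
(P_1)\ \begin{cases}\text{minimize}&Kx+(z-1)^2+h\\ \text{subject to}&z^2/x-h\le0\\ &\underline x\le x\le1,\quad -\tfrac12\le z\le1,\quad 2z-1\le h\le2/\underline x,\end{cases}
$$

where the last line defines $X\times Y$. Assumptions **A1**–**A3** hold.

Feasible points have $h\ge z^2$, so $f^*\ge K\underline x+\frac12$. The feasible point $x=\underline x$, $z=\underline x/(1+\underline x)$, $h=z^2/\underline x$ has value $K\underline x+1/(1+\underline x)$. The best value with $y=0$ is $K\underline x+1$. Thus $y=0$ is feasible but not optimal.

**Lemma 2.1** *Let $\epsilon_k\le9\cdot4^{-k}$ and $y_0=(1,2/\underline x)$. Then every master problem for $(P_1)$ has a unique solution, and for $k\ge1$*

$$
y_k=(z_k,h_k),\qquad z_k=(-\tfrac12)^k,\quad h_k=-8z_k^2 .
$$

*Consequently $y_k\to0$ and $L=K\underline x\le f^*-\frac12$.*

**Proof:** At $y_0$ the solution is $x_0=\underline x$, with the nonlinear constraint inactive. So $\lambda_0=0$ and $\ell_0(y)=K\underline x+h$.

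Now consider the cuts generated at $(z_k,h_k)$, $k\ge1$. Since $v_0(y)=(z^2-h)^+$, we have $\nu_k=9z_k^2\ge\epsilon_k$, and the feasibility cut is

$$
h\ge2z_kz-z_k^2. \tag{3}
$$

For $k=0$, with $z_0=1$, inequality (3) is already part of $Y$.

The relaxation is $u_k=9m_1z_k^2$. This gives $x_k=1/A$ and $\lambda_k=K/(Az_k)^2$. Bounding the linearization of $(z-1)^2$ by 3 on $Y$, we obtain

$$
\ell_k(y)\le3+h+K\,\frac{2Az_kz-h}{A^2z_k^2}.
$$

For $j>k$ the ratio $\omega=z_j/z_k$ lies in $[-\frac12,\frac14]$, and on this interval $2A\omega+8\omega^2\le(A+1)/2$. Hence

$$
\ell_k(z_j,h_j)\le3+h_j+K\theta\le\ell_0(z_j,h_j). \tag{4}
$$

Next, $(z_j,h_j)$ is the unique minimizer of $h$ over $Y$ subject to (3) for all $k<j$. This is clear for $j=1$. For $j\ge2$, inequality (3) at this point reads $(t-4)(t+2)\ge0$, where $t=z_k/z_j\in\{-2,4,-8,\dots\}$. It therefore holds for all $k<j$, with equality for $k=j-1$ and $k=j-2$. These two active lines have slopes of opposite sign, which proves the claim.

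By (4), the point $(z_j,h_j)$ with $\eta=K\underline x+h_j$ also satisfies all earlier optimality cuts. Since the master contains the cut $\eta\ge K\underline x+h$, this point is its unique solution. The lemma follows by induction. $\square$

Multiplying the constraint by a large constant extends the example to every schedule $\epsilon_k=O(4^{-k})$. Dividing the tolerance by ten at each iteration is therefore unsafe for every $m_1$.

The second example covers every schedule that violates (2).

**Lemma 2.2** *Suppose that $\sum\epsilon_k^{(n-1)/2}<\infty$. Then there are a problem satisfying **A1**–**A3**, with $n$ linking variables, one subproblem variable and one nonlinear constraint, and a run on it, such that $L=f^*-1$ and $y_k$ converges to a feasible, non-optimal point.*

**Proof:** Necessarily $n\ge2$. Choose powers of two $\rho_k$, $k\ge1$, such that

$$
\sum_{k\ge1}\rho_k^{n-1}\le1,\qquad \epsilon_k/\rho_k^2\to0 .
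$$

To obtain them, multiply $\sqrt{\epsilon_k}$ by a factor tending to infinity slowly enough to preserve summability, rescale, and round down.

There are cubes of side $\rho_k$ in $[1,2]^{n-1}$, with disjoint interiors, whose centres $z_k$ converge to a point $\bar z$. To see this, subdivide both $[1,2]^{n-1}$ and $[0,1]$ repeatedly into $2^{n-1}$ equal parts. This matches subcubes with subintervals and preserves inclusion and measure. Lay intervals of length $\rho_k^{n-1}$ end to end from 0, in nonincreasing order of length. Each belongs to the subdivision. They accumulate from the left at one point, so at each level of the subdivision all but finitely many lie in a single interval. The matching cubes have the required properties.

Let $M$ be a large constant, and put $\tau_k=\epsilon_k/M$ and $b_k=4(m_1-1)\tau_k$. Note that $\sup_k\tau_k/\rho_k^2\to0$ as $M\to\infty$. Take a smooth function $\chi\ge0$ which equals 1 near the origin and has compact support in $(-\frac12,\frac12)^{n-1}$. Define

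$$
b(z)=\sum_{k\ge1}b_k\,\chi\big((z-z_k)/\rho_k\big).
$$

The terms have disjoint supports, and their $C^2$ norms are $O(\tau_k/\rho_k^2)$, which tends to zero. So $b\in C^2(\mathbb R^{n-1})$, and $\|\nabla^2b\|\le\frac1{10}$ for large $M$. The problem, with $y=(z,h)$, is

$$
(P_2)\ \begin{cases}\text{minimize}&(h+1)^2-x\\ \text{subject to}&M\big(\|z\|^2+x^2b(z)-h\big)\le0\\ &x\in[0,1],\quad (z,h)\in[-2,2]^{n-1}\times[-1,4n].\end{cases}
$$

To check convexity, note that $0\le b(z-10\nabla b(z))\le b(z)-5\|\nabla b(z)\|^2$. For $|x|<2$, the second derivative of $c/M$ in a direction $(\dot x,\dot z,\dot h)$ is therefore at least

$$
2b\dot x^2-8\sqrt{b/5}\,|\dot x|\,\|\dot z\|+\tfrac85\|\dot z\|^2=2\Big(\sqrt b\,|\dot x|-\tfrac2{\sqrt5}\|\dot z\|\Big)^2\ge0 .
$$

The point $(x,z,h)=(0,0,1)$ satisfies **A3**. The optimal value is $f^*=0$, attained at $(1,0,0)$. Also $v_0(y)=M(\|z\|^2-h)^+$.

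Start at $y_0=(0,-1)$. The relaxed constraint is inactive there, so the first cuts are $\eta\ge-1$ and $h\ge0$.

For $k\ge1$ put $y_k=(z_k,h_k)$ with $h_k=\|z_k\|^2-\tau_k$. For large $M$ these points lie in $Y$ and have $h_k\ge0$. At $y_k$ one finds

$$
\hat x_k=0,\quad \nu_k=\epsilon_k,\quad u_k=m_1\epsilon_k,\quad x_k=\tfrac12,\quad \lambda_k=1/(Mb_k).
$$

For $j>k\ge1$,

$$
2z_k^T(z_j-z_k)-(h_j-h_k)=\tau_j-\tau_k-\|z_j-z_k\|^2\le-\rho_k^2/4 .
$$

Since $\nabla b(z_k)=0$, it follows that

$$
\nu_k+g_k^T(y_j-y_k)\le M\Big(\tau_k-\frac{\rho_k^2}4\Big),\qquad \ell_k(y_j)\le(4n+1)^2+\frac{m_1-\rho_k^2/(4\tau_k)}{4(m_1-1)} .
$$

For large $M$ these bounds are at most $0$ and $-1$ respectively, uniformly in $k$. Thus $(y_j,-1)$ satisfies all earlier cuts, and it solves the master because of the cut $\eta\ge-1$.

The sequence $y_k$ is therefore a run with $L=-1$. Its limit $(\bar z,\|\bar z\|^2)$ is feasible with $x=0$, and the objective there is at least 3 for every $x\in X$. $\square$

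### 2.1 Significance for feasibility restoration

In the example of [5], the method fails because it stops collecting optimality cuts. In the examples above, a valid optimality cut is added at every iteration, and it exceeds the current lower bound at $y_k$ by a fixed amount. The cuts become so steep that later iterates avoid them by very small moves.

Neither example contradicts [5], where the tolerance is fixed. Lemma 2.2 uses the freedom to choose among optimal master solutions, as does the classical example of slow convergence of Kelley's method [10, Section 3.3]. Lemma 2.1 shows that ties are not needed for failure.

## 3 Convergence under the series condition

The key idea is that a cut of slope $1/s$ occupies a patch of measure about $s^{(n-1)/2}$ in a bounded set of dimension $n-1$. As long as the gap stays open, these patches cannot overlap much, even when their sizes are very different.

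Throughout this section **A1**–**A3** hold and a run is fixed. The tolerances are positive and nonincreasing but need not tend to zero. Let $\Delta=\max_{X\times Y}f-\min_{X\times Y}f$.

**Lemma 3.1** *There is a constant $G\ge1$ such that for all $k$*

$$
\|g_k\|\le G,\quad 0\le\lambda_k^Tu_k\le G,\quad \|w_k\|\le G/\epsilon_k,\quad \|\lambda_k\|_1\le G(1+\|w_k\|), \tag{5}
$$

$$
w_k^T(y_j-y_k)\le\Delta+\lambda_k^Tu_j,\qquad g_k^T(y_j-y_k)\le\nu_j\qquad\text{for all } j, \tag{6}
$$

$$
\ell_k(y_j)\le L,\qquad g_k^T(y_j-y_k)\le-\nu_k\qquad\text{for all } j>k. \tag{7}
$$

*Moreover, $\|u_k\|_\infty\le m_1(\epsilon_k+\nu_k)$ and $\nu_k\to0$.*

**Proof:** The function $v_0$ is finite and convex on a neighbourhood of $Y$, so its subgradients on $Y$ are bounded. This bounds $g_k$.

If $u_k\ne0$, then $c(\hat x_k,y_k)\le u_k/m_1$. So (1) at $(\hat x_k,y_k)$ gives $(1-1/m_1)\lambda_k^Tu_k\le\Delta$. As $u_k\ge m_1\epsilon_ke$, this implies $\|\lambda_k\|_1\le\Delta/((m_1-1)\epsilon_k)$. If $u_k=0$, then $\|\lambda_k\|_1\le B_k$. In both cases $\|w_k\|=O(1+\|\lambda_k\|_1)=O(1/\epsilon_k)$.

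Inequality (1) at $(x^\circ,y^\circ)$ gives $\sigma\|\lambda_k\|_1\le\Delta+\|w_k\|\operatorname{diam}Y$. This completes (5).

The first part of (6) follows from (1) at $(x_j,y_j)$, and the second from the subgradient inequality for $v_0$. Inequalities (7) hold because $(y_j,L_{j-1})$ satisfies all earlier cuts.

The bound on $u_k$ is immediate from its definition. Finally, (7) gives $\|y_j-y_k\|\ge\nu_k/G$ for $j>k$, so $\nu_k\to0$ by compactness of $Y$. $\square$

The next lemma is purely geometric.

**Lemma 3.2** *Let $C,\gamma>0$ and let $d\in\mathbb R^n$ be a unit vector. For $k$ in a set $I\subset\mathbb N$, let $y_k,a_k,p_k\in\mathbb R^n$ have norm at most $C$, with $a_k^Td=1$ and $p_k^Td=0$. Let $0<s_k\le C$ and $\alpha_k\ge0$. Suppose that for all $k<j$ in $I$ and all $t\in[1,2]$ we have $s_j\le2s_k$ and*

$$
\begin{aligned}
\text{(i)}&\quad (a_k+tp_k)^T(y_j-y_k)\le-\alpha_k-2\gamma s_k,\\
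\text{(ii)}&\quad a_j^T(y_k-y_j)\le\alpha_k+Cs_j,\\
\text{(iii)}&\quad (a_j+tp_j)^T(y_k-y_j)\le Cs_k .
\end{aligned}
$$

*Then $\sum_{k\in I}s_k^{(n-1)/2}$ is bounded by a constant depending only on $n$, $C$ and $\gamma$.*

**Proof:** Let $\Pi$ be the orthogonal projection onto $H=d^\perp$. For $\xi\in H$ define

$$
\phi_\xi(y)=d^Ty-\tfrac12\|\Pi y-\xi\|^2 .
$$

If $a^Td=1$, then

$$
\begin{aligned}
\phi_\xi(y')-\phi_\xi(y)&=a^T(y'-y)+\big(\xi-\Pi(y+a)\big)^T\Pi(y'-y)-\tfrac12\|\Pi(y'-y)\|^2\\
&\le a^T(y'-y)+\tfrac12\|\xi-\Pi(y+a)\|^2 .
\end{aligned}\tag{8}
$$

Associate with each $k\in I$ the tube

$$
T_k=\{\xi\in H:\ \|\xi-\Pi(y_k+a_k+tp_k)\|^2\le2\gamma s_k\ \text{ for some } t\in[1,2]\}.
$$

Split $I$ into the classes

$$
I_i=\{k\in I:\ 2^i\le1+\|p_k\|/\sqrt{s_k}<2^{i+1}\},\qquad i=0,1,\dots
$$

All tubes lie in a ball of $H$ whose radius depends only on $C$ and $\gamma$. Each $T_k$ is a segment of length $\|p_k\|$ thickened by $\sqrt{2\gamma s_k}$. So there is $c_1=c_1(n,\gamma)>0$ with

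$$
\operatorname{vol}_{n-1}T_k\ge c_12^is_k^{(n-1)/2}\qquad(k\in I_i). \tag{9}
$$

For $n=1$, the space $H$ is a point of volume 1 and only $i=0$ occurs.

We claim that no point of $H$ lies in more than $C_1(i+1)$ tubes of class $I_i$, where $C_1=C_1(C,\gamma)$. Suppose that $\xi$ lies in $J\ge2$ of them, and relabel their indices in increasing order as $1,\dots,J$. Write $\phi_l=\phi_\xi(y_l)$ and $S_l=s_l+\dots+s_J$.

By (i) and (8), $\phi_l-\phi_{l+1}\ge\alpha_l+\gamma s_l$. Summing gives

$$
\phi_l-\phi_J\ge\alpha_l+\gamma(S_l-s_J)\qquad(l<J). \tag{10}
$$

By (iii) and (8), $\phi_l-\phi_J\le Cs_l+\gamma s_J$. With (10) and $s_J\le2s_l$, this yields $\gamma S_l\le(C+4\gamma)s_l$. Put $q=1-\gamma/(C+4\gamma)$. Then $S_{l+1}=S_l-s_l\le qS_l$, and so

$$
s_J\le q^{J-1}S_1. \tag{11}
$$

On the other hand,

$$
\tfrac12\|\xi-\Pi(y_J+a_J)\|^2\le2\gamma s_J+4\|p_J\|^2\le(2\gamma+4^{i+2})s_J .
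$$

So (ii) and (8) give $\phi_1-\phi_J\le\alpha_1+(C+2\gamma+4^{i+2})s_J$. On comparing this with (10) for $l=1$, the term $\alpha_1$ cancels, and

$$
\gamma S_1\le(C+3\gamma+4^{i+2})s_J .
$$

Together with (11), this shows that $q^{1-J}\le(C+3\gamma+4^{i+2})/\gamma$, which proves the claim.

Integrating the claim over $\xi$ and using (9) gives

$$
\sum_{k\in I_i}s_k^{(n-1)/2}\le C_2(i+1)2^{-i},
$$

with $C_2=C_2(n,C,\gamma)$. Summation over $i$ completes the proof. $\square$

**Lemma 3.3** *For $\delta>0$ let $\mathcal B=\{k:f_k\ge L+\delta\}$. Then $\sum_{k\in\mathcal B}\epsilon_k^{(n-1)/2}<\infty$.*

**Proof:** By (7),

$$
w_k^T(y_j-y_k)\le-\delta-\lambda_k^Tu_k\qquad(k\in\mathcal B,\ j>k). \tag{12}
$$

In particular, $\|w_k\|$ is bounded away from zero on $\mathcal B$. Partition $\mathcal B$ into finitely many parts, each having a unit vector $d$ such that $w_k^Td\ge\|w_k\|/2$ throughout the part. It suffices to treat one part. On it define

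$$
r_k=\frac1{w_k^Td},\qquad a_k=r_kw_k,\qquad \mu_k=r_k\lambda_k,\qquad s_k=r_k+\nu_k .
$$

By Lemma 3.1 these four sequences are bounded, and

$$
s_k\ge r_k\ge\epsilon_k/G,\qquad 0\le\mu_k^Tu_k\le Gr_k,\qquad \|u_k\|_\infty\le m_1Gs_k. \tag{13}
$$

Now tilt each optimality cut slightly towards the feasibility cut. Put

$$
\kappa=\min\Big(\frac1{4G},\frac\delta{8G^2}\Big),\qquad \gamma=\frac\kappa3,\qquad p_k=\kappa\big(g_k-(g_k^Td)a_k\big),\qquad \alpha_k=\mu_k^Tu_k+\gamma s_k .
$$

The vectors $p_k$ are bounded and orthogonal to $d$. For $t\in[1,2]$,

$$
a_k+tp_k=\omega a_k+t\kappa g_k,\qquad\text{where}\quad |\omega-1|=t\kappa|g_k^Td|\le2\kappa G\le\tfrac12. \tag{14}
$$

For $j>k$, relations (7) and (12)–(14) give

$$
\begin{aligned}
(a_k+tp_k)^T(y_j-y_k)&\le-\omega(\delta r_k+\mu_k^Tu_k)-\kappa\nu_k\\
&\le-\mu_k^Tu_k-(\delta/2-2\kappa G^2)r_k-\kappa\nu_k\\
&\le-\mu_k^Tu_k-3\gamma s_k .
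\end{aligned}
$$

This is (i).

Since the $\mu_k$ are bounded, a further finite partition allows us to assume that $\|\mu_j-\mu_k\|_1\le\gamma/(m_1G)$ for all $j,k$ in the part. Then (6) and (13) give

$$
a_j^T(y_k-y_j)\le\Delta r_j+\mu_j^Tu_k\le\alpha_k+\Delta s_j,
$$

which is (ii). Combining this with (6) and (14),

$$
(a_j+tp_j)^T(y_k-y_j)\le\tfrac32(\alpha_k+\Delta s_j)+2\kappa\nu_k .
$$

As $\alpha_k\le(G+\gamma)s_k$ and $\nu_k\le s_k$, this gives (iii) whenever $s_j\le2s_k$.

Lemma 3.2 therefore provides one constant $C_3$ such that

$$
\sum_{k\in I}s_k^{(n-1)/2}\le C_3 \tag{15}
$$

for every subset $I$ of the part on which $s_j\le2s_k$ for all $k<j$.

Suppose that $n\ge2$. For each integer $l$, let $I$ consist of the indices in the part with $2^l\le s_k/\epsilon_k<2^{l+1}$. Because $\epsilon_k$ is nonincreasing, (15) applies, and

$$
\sum_{k\in I}\epsilon_k^{(n-1)/2}\le C_32^{-l(n-1)/2}.
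$$

By (13), only values of $l$ with $2^{l+1}>1/G$ occur. The sum over these $l$ is finite.

Suppose that $n=1$. Every infinite, bounded, positive sequence has an infinite subsequence with $s_j\le2s_k$ for all $k<j$. Such a subsequence would contradict (15), so the part is finite. $\square$

**Remark 3.1** The constraints are relaxed separately, so a slightly relaxed constraint may produce a very steep cut while another constraint is badly violated. The tilt $p_k$ lets the feasibility cut account for these iterations.

The convergence result now follows.

**Theorem 3.1** *Let the tolerances be positive and nonincreasing, with limit $\epsilon_\infty\ge0$, and let (2) hold. Then $(x_k,y_k)$ has an accumulation point $(\bar x,\bar y)$ such that*

$$
c(\bar x,\bar y)\le m_1\epsilon_\infty e,\qquad f^*-\frac{m_1\Delta}\sigma\,\epsilon_\infty\le f(\bar x,\bar y)\le L\le f^* .
$$

*In particular, the run is successful if $\epsilon_\infty=0$.*

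**Proof:** By (2) and Lemma 3.3, for each $\delta>0$ infinitely many $k$ satisfy $f_k<L+\delta$. Hence $\liminf f_k\le L$, and some accumulation point has $f(\bar x,\bar y)\le L$.

Put $\tau=m_1\epsilon_\infty$. Since $c(x_k,y_k)\le u_k$, Lemma 3.1 gives $c(\bar x,\bar y)\le\tau e$. The point

$$
\frac{\sigma(\bar x,\bar y)+\tau(x^\circ,y^\circ)}{\sigma+\tau}
$$

is then feasible in $(P)$. By convexity, $f^*\le f(\bar x,\bar y)+\tau\Delta/\sigma$. $\square$

Theorem 3.1 and Lemma 2.2 together prove Theorem 1.1.

**Remark 3.2** For a fixed tolerance $\epsilon$, Theorem 3.1 bounds the error in $L$ by $m_1\Delta\epsilon/\sigma$. The error term in [5, Remark 3.3] is $\epsilon$ times a bound on the subproblem multipliers, and may be of order one. The present constant depends on the Slater point of the whole problem instead.

### 3.1 Relevance to the choice of tolerances

No power law is safe in all dimensions, whereas $\epsilon_k=1/\ln(k+2)$ is. Every geometric schedule violates (2) as soon as $n\ge2$.

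Necessity in Theorem 1.1 concerns schedules prescribed in advance. The familiar device of tightening a tolerance only after progress escapes it. Halve $\epsilon_k$ when $f_k\le L_k+\epsilon_k$, and leave it unchanged otherwise. If the tolerance were eventually constant, Theorem 3.1 would force another halving. So there are infinitely many halvings, $\epsilon_k\to0$ and $\liminf f_k\le L$. The last paragraph of the proof of Theorem 3.1 then shows that the run is successful.

### 3.2 Further discussion

Condition (2) is exact when the master may return any optimal solution. For a particular tie-breaking rule it remains sufficient, but its necessity is not claimed. Lemma 2.1 shows that no such rule makes every schedule safe.

The sufficiency proof uses the boundedness of the subgradients of $v_0$. This is automatic for the $l_1$ and $l_\infty$ feasibility problems. The more general feasibility problems of [5], which keep some constraints hard, are not treated here.
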